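\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\Kn}{\ensuremath{\mathbf{K_N}}}
\newcommand{\frag}[1]{\ensuremath{\mathbf{K_N^{#1}}}}
\newcommand{\Bool}{\frag{Bool}}
\newcommand{\Horn}{\frag{Horn}}
\newcommand{\Krom}{\frag{Krom}}
\newcommand{\Core}{\frag{core}}
\newcommand{\HornB}{\frag{Horn,\Box}}
\newcommand{\HornD}{\frag{Horn,\Diamond}}
\newcommand{\KromB}{\frag{Krom,\Box}}
\newcommand{\KromD}{\frag{Krom,\Diamond}}
\newcommand{\CoreB}{\frag{core,\Box}}
\newcommand{\CoreD}{\frag{core,\Diamond}}
\newcommand{\Lg}{\mathbf{L}}
\newcommand{\PP}{\mathcal{P}}
\DeclareMathOperator{\maj}{maj}

\title{A Short Proof of the Expressiveness Hierarchies\\ of Sub-Propositional Fragments of \Kn}
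\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Modal languages are often restricted to clauses of a special shape in order to make reasoning cheaper. Bresolin, Mu\~noz-Velasco and Sciavicco measured the cost in expressive power for the multi-modal logic \Kn. They arranged its Horn, Krom and core fragments, with their box and diamond versions, in two hierarchies, according to whether translations may use new propositional letters. We give a short, self-contained proof of both. All separations follow from one observation about models made of a root and reflexive leaves, together with two elementary facts of propositional logic. They need no induction and no model with more than five worlds. The argument decides every comparison between these fragments over the class of all frames, and it carries over to transitive frames, reflexive frames and preorders.
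\end{abstract}

\section{Introduction}

Modal logic underlies many of the languages used in computer science to reason about time, space and structured knowledge, and a usual way of simplifying such a language is to restrict its propositional part. One writes formulas as conjunctions of clauses, and requires each clause to have at most one positive literal (the \emph{Horn} fragment), at most two literals (the \emph{Krom} fragment), or both (the \emph{core} fragment). One may further require literals to be built from boxes alone, or from diamonds alone.

These restrictions were first examined for their effect on complexity. Horn clauses make satisfiability in $\mathbf{S5}$ polynomial but leave $\mathbf K$ \textsc{PSpace}-complete~\cite{CL94,FP87}, and clausal fragments of linear temporal logic are classified in~\cite{AKRZ13}. A different family of fragments, obtained by restricting the connectives, is surveyed in~\cite{BCGM26}.

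The expressive power of the clausal fragments of \Kn\ was compared by Bresolin, Mu\~noz-Velasco and Sciavicco~\cite{BMS16}. Their main result consists of a \emph{weak} hierarchy, in which the alphabet is fixed, and a partly determined \emph{strong} hierarchy, in which translations may add letters. It rests on six inexpressibility arguments. Two change a valuation, two add a world, and two use closure lemmas, for intersections and for products of models. Five of the six involve their own induction on modal depth. The journal version~\cite{BMS18} keeps these three strategies and also treats $\mathbf T$, $\mathbf{K4}$ and $\mathbf{S4}$. Its Theorem~3.2 separates the Horn fragment from the full language even with new letters, using one-world models and, in the reflexive cases, a least-model theorem of Nguyen~\cite{Ngu00}. Its Theorem~3.3 separates the Krom fragment for a fixed alphabet.

Here all the separations are derived from one observation. In a model consisting of a root and some reflexive leaves, a clausal formula can do only two things with the leaves: impose a propositional condition on each of their labels, and inspect the intersection and the union of those labels. Inspecting the intersection takes a box in a literal, and inspecting the union takes a diamond. Four applications of this observation, a few lines each, replace the six arguments, and each serves both hierarchies at once. The two closure lemmas of~\cite{BMS16} are neither used nor reproved. We recover every comparison in~\cite{BMS16} and decide the remaining ones (Theorem~\ref{th:main}). In particular, the Krom fragment stays strictly below the full language when new letters are allowed.

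Several ingredients are borrowed. Closure of propositional Horn formulas under intersection goes back to McKinsey and Horn~\cite{McK43,Horn51}. Closure of binary clauses under majority, and the use of such properties to rule out definitions with auxiliary variables, are standard in constraint satisfaction~\cite{Sch78,JCG97}. From~\cite{BMS16,BMS18} we take three of our four separating formulas (up to a leading box), the use of intersected valuations, and the idea that one kind of literal may fail to notice an extra successor. The only non-trivial translation, Theorem~\ref{th:rename}, is also theirs. It is a renaming in the style of~\cite{PG86}, and we merely treat its four cases together.

\section{Preliminaries}

Fix a finite non-empty set $\tau$ of modalities and an alphabet $\PP$ containing the letters $p,q,r$. (Each separation below only needs the letters of its own formula.) Formulas of \Kn\ are built from $\top$ and letters by the Boolean connectives and the operators $\Box_\alpha,\Diamond_\alpha$, for $\alpha\in\tau$. They are interpreted as usual in Kripke models $M=(W,\{R_\alpha\}_{\alpha\in\tau},V)$. The set $V(w)$ of letters true at $w$ is the \emph{label} of $w$, and we also read labels as propositional truth assignments. In the separating formulas, $\Box$ and $\Diamond$ refer to one arbitrarily chosen modality.

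We use the fragments of~\cite{BMS16}. \emph{Positive literals} are given by
\[
\lambda::=\top\mid p\mid\Diamond_\alpha\lambda\mid\Box_\alpha\lambda ,
\]
and a \emph{literal} is a positive literal or the negation of one. Its \emph{depth} is the number of its modal operators. A \emph{clause} has the form $\nabla(\ell_1\vee\dots\vee\ell_k)$, where the $\ell_i$ are literals and the \emph{prefix} $\nabla$ is a possibly empty string of boxes. A \emph{clausal formula} is a conjunction of clauses. There are four \emph{restrictions} on clausal formulas:
\begin{itemize}
\item \emph{Horn}: in each clause, at most one $\ell_i$ is positive;
\item \emph{Krom}: in each clause, $k\le2$;
\item \emph{box}: no literal contains a diamond;
\item \emph{diamond}: no literal contains a box (prefixes are unaffected).
\end{itemize}
The fragments \Horn, \Krom\ and \Core\ impose the first restriction, the second, and both. An additional superscript $\Box$ or $\Diamond$ imposes the box or the diamond restriction as well. Together with the full language \Bool, which imposes none, this gives ten languages. We write $\Lg\sqsubseteq\Lg'$ if $\Lg$ imposes every restriction that $\Lg'$ does. In that case every formula of $\Lg$ belongs to $\Lg'$.

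Let $\psi$ be a formula over $\PP$, and $\varphi$ a formula over $\PP'\supseteq\PP$. An \emph{extension} of a model over $\PP$ is obtained by adding letters of $\PP'\setminus\PP$ to its labels. We call $\varphi$ a \emph{translation} of $\psi$ if, for all models $M$ over $\PP$ and all worlds $w$,
\[
M,w\Vdash\psi\quad\Longleftrightarrow\quad M',w\Vdash\varphi\ \text{ for some extension $M'$ of $M$.}
\]
The translation is \emph{without new letters} if $\PP'=\PP$. We write $\Lg\preceq\Lg'$ if every formula of $\Lg$ has an effectively computable translation in $\Lg'$, and $\Lg\preceq^w\Lg'$ if this can be achieved without new letters. These preorders are the \emph{strong} and the \emph{weak} hierarchy. Their strict parts are $\prec$ and $\prec^w$, and $\equiv$ means $\preceq$ in both directions. Unless stated otherwise, all frames are admitted.

A translation $\varphi$ of $\psi$ implies $\psi$, because every model over $\PP'$ extends a model over $\PP$. So, to refute a supposed translation, it suffices to find a world where $\varphi$ holds and $\psi$ fails.

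\section{Horn, Krom, and Core Fragments}

We begin with the models used in all the separations. For a label $x$ and a finite non-empty set $S$ of labels, the \emph{fan} $F(x,S)$ has a \emph{root} labelled $x$ and, for each $a\in S$, one \emph{leaf} labelled $a$. Under every $R_\alpha$, the successors of the root are the leaves, and the only successor of a leaf is that leaf itself. We write $F(x,S)\Vdash\varphi$ for truth at the root. An extension of a fan is again a fan.

Given a clausal formula $\varphi$, discard the clauses whose prefix is empty, and erase all modal operators from the others. Call the resulting propositional formula $\varphi^\flat$; it is $\top$ if no clause remains.

\begin{lemma}\label{lem:fan}
Let $\varphi$ be clausal and $F(x,S)\Vdash\varphi$. Then every label in $S$ satisfies $\varphi^\flat$. Moreover, $F(x,T)\Vdash\varphi$ for every finite non-empty set $T$ of labels satisfying $\varphi^\flat$ such that:
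\begin{enumerate}
\item $\bigcap T=\bigcap S$, if some literal of $\varphi$ contains a box;
\item $\bigcup T=\bigcup S$, if some literal of $\varphi$ contains a diamond.
\end{enumerate}
\end{lemma}

\begin{proof}
At a leaf, modal operators have no effect, and a non-empty prefix leads from the root to exactly the leaves. Hence the clauses with non-empty prefix hold in a fan if and only if all its leaf labels satisfy $\varphi^\flat$.

The other clauses are evaluated at the root. There, a positive literal ending in $\top$ is true. One ending in a letter $s$ says that $s\in x$ if it has depth $0$, that $s\in\bigcap S$ if it starts with a box, and that $s\in\bigcup S$ if it starts with a diamond. So these clauses keep their truth values when $T$ replaces $S$.
\end{proof}

New leaves are supplied by two classical facts. Let $\maj(a,b,c)$ be the set of letters that belong to at least two of $a,b,c$.

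\begin{lemma}\label{lem:prop}
If $\varphi$ is Horn and $a,b$ satisfy $\varphi^\flat$, then so does $a\cap b$. If $\varphi$ is Krom and $a,b,c$ satisfy $\varphi^\flat$, then so does $\maj(a,b,c)$.
\end{lemma}

\begin{proof}
If $a\cap b$ falsifies a propositional Horn clause, then the negative literals are false in both $a$ and $b$, and the positive literal, if any, is false in one of them. So $a$ or $b$ falsifies the clause. If $a,b,c$ satisfy a clause with at most two literals, then two of them satisfy the same literal, and hence so does $\maj(a,b,c)$.
\end{proof}

\begin{theorem}\label{th:horn}
The formula $\Box(p\vee q)$ has no translation in \Horn.
\end{theorem}

\begin{proof}
The formula holds in the fan with root $\{p\}$ and leaves $\{p\},\{q\}$, so a Horn translation $\varphi$ holds in an extension $F(x,\{a,b\})$. Adding the leaf $a\cap b$ changes neither the intersection nor the union of the leaf labels. By Lemmas~\ref{lem:fan} and~\ref{lem:prop}, $\varphi$ remains true. But the new leaf falsifies $p\vee q$.
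\end{proof}

\begin{theorem}\label{th:krom}
The formula $\Box(p\wedge q\to r)$ has no translation in \Krom.
\end{theorem}

\begin{proof}
The formula holds in the fan with root $\emptyset$ and leaves $\{p\},\{q\},\{p,q,r\}$, so a Krom translation $\varphi$ holds in an extension $F(x,\{a,b,c\})$. Adding the leaf $\maj(a,b,c)$ changes neither the intersection nor the union of the leaf labels. By Lemmas~\ref{lem:fan} and~\ref{lem:prop}, $\varphi$ remains true. But the new leaf contains $p$ and $q$, and not $r$.
\end{proof}

The first formula is a Krom clause. The second, read as $\Box(\neg p\vee\neg q\vee r)$, is a Horn clause. This gives the following.

\begin{corollary}\label{cor:basic}
In both hierarchies, \Horn\ and \Krom\ are incomparable, and each lies strictly between \Core\ and \Bool.
\end{corollary}

\section{Box and Diamond Fragments}

Under the box restriction, Lemma~\ref{lem:fan} only asks us to preserve the intersection of the leaf labels. We may therefore merge two leaves.

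\begin{theorem}\label{th:box}
The formula $\Diamond p$ has no translation in \HornB, and no translation without new letters in \KromB.
\end{theorem}

\begin{proof}
The formula holds in the fan with root $\emptyset$ and leaves $\{p\},\emptyset$. A translation $\varphi$ of either kind holds in an extension $F(x,\{a,b\})$, where $b$ extends $\emptyset$. By Lemma~\ref{lem:fan}, $a$ and $b$ satisfy $\varphi^\flat$. So does $a\cap b$: in the Horn case by Lemma~\ref{lem:prop}, and without new letters because $a\cap b=\emptyset=b$. Lemma~\ref{lem:fan} now gives $F(x,\{a\cap b\})\Vdash\varphi$. But $p$ is false throughout this fan.
\end{proof}

Under the diamond restriction only the union matters, and we may add a leaf whose label is contained in an existing one.

\begin{theorem}\label{th:dia}
The formula $q\to\Box p$ has no translation in \HornD, and no translation without new letters in \KromD.
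\end{theorem}

\begin{proof}
The formula holds in the fan with root $\{p,q\}$ and single leaf $\{p\}$, and in the fan with root $\emptyset$ and single leaf $\emptyset$. A translation $\varphi$ of either kind holds in respective extensions $F(x,\{a\})$ and $F(y,\{b\})$. Exactly as in the previous proof, $a$, $b$ and $a\cap b$ satisfy $\varphi^\flat$. Since $a\cup(a\cap b)=a$, Lemma~\ref{lem:fan} gives $F(x,\{a,a\cap b\})\Vdash\varphi$. But $q\in x$ and $p\notin a\cap b$, so $q\to\Box p$ fails in this fan.
\end{proof}

For Krom formulas, new letters do remove the need for either kind of operator in literals.

\begin{theorem}\label{th:rename}
$\KromB\equiv\Krom\equiv\KromD$.
\end{theorem}

\begin{proof}
Let $\clubsuit\in\{\Box,\Diamond\}$ be the kind of operator to be kept, and call a literal \emph{bad} if it contains the other kind. Suppose that a Krom formula has a clause $\nabla(\ell\vee\ell')$ with $\ell$ bad, where $\ell'$ may be absent. Moving a negation past one operator if necessary, write $\ell$ equivalently as $O_\alpha m$, where $O\in\{\Box,\Diamond\}$ and $m$ is a literal of smaller depth. Take a new letter $s$, and put $u=s$ if $O=\clubsuit$, and $u=\neg s$ otherwise. Replace the clause by
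\[
\nabla(O_\alpha u\vee\ell')\ \wedge\ \nabla\Box_\alpha(\neg u\vee m).
\]
These are Krom clauses once we cancel a double negation and write $O_\alpha u$ as $\clubsuit_\alpha s$ or $\neg\clubsuit_\alpha s$, neither of which is bad.

The new clauses imply the old one, since $O_\alpha$ is monotone. Conversely, a model of the old formula satisfies the new one when $s$ is interpreted so that $u$ and $m$ hold at the same worlds. Thus the new formula is a translation of the old. Each step lowers the total depth of the occurrences of bad literals, and translations compose, so repeating the step yields a translation in \frag{Krom,\clubsuit}. In the other direction the identity is a translation.
\end{proof}

We can now read off both hierarchies.

\begin{theorem}\label{th:main}
Let $\Lg$ and $\Lg'$ be any two of the ten languages. Over the class of all frames:
\begin{enumerate}
\item $\Lg\preceq^w\Lg'$ if and only if $\Lg\sqsubseteq\Lg'$;
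\item $\Lg\preceq\Lg'$ if and only if either $\Lg\sqsubseteq\Lg'$, or $\Lg\sqsubseteq\Krom$ and $\Lg'\in\{\KromB,\KromD\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The conditions are sufficient by the identity translation and Theorem~\ref{th:rename}. For necessity, assign a witness to each restriction:
\[
\begin{array}{l|cccc}
\text{restriction}&\text{Horn}&\text{Krom}&\text{box}&\text{diamond}\\ \hline
\text{witness}&\Box(p\vee q)&\Box(\neg p\vee\neg q\vee r)&\Diamond p&\neg q\vee\Box p
\end{array}
\]
Each witness obeys the other three restrictions, so it belongs to every language that does not impose its own.

Suppose that $\Lg'$ imposes a restriction that $\Lg$ does not. Its witness lies in $\Lg$, and by Theorems~\ref{th:horn}, \ref{th:krom}, \ref{th:box} and~\ref{th:dia} it has no translation without new letters in $\Lg'$. This proves (1). If nevertheless $\Lg\preceq\Lg'$, then by Theorems~\ref{th:horn} and~\ref{th:krom} every such restriction is the box or the diamond restriction. By Theorems~\ref{th:box} and~\ref{th:dia}, $\Lg'$ then cannot impose the Horn restriction. Hence $\Lg'$ is \KromB\ or \KromD, and $\Lg$ imposes the Krom restriction too. This proves (2).
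\end{proof}

The following instances, together with Corollary~\ref{cor:basic} and Theorem~\ref{th:rename}, include every theorem and corollary of~\cite{BMS16}.

\begin{corollary}
Let $\clubsuit\in\{\Box,\Diamond\}$.
\begin{enumerate}
\item In both hierarchies, \frag{Horn,\clubsuit} is strictly below \Horn, and \frag{core,\clubsuit} is strictly below \Core\ and \frag{Horn,\clubsuit}.
\item $\frag{Krom,\clubsuit}\prec^w\Krom$, and \KromB\ and \KromD\ are $\preceq^w$-incomparable.
\item In both hierarchies, \HornB\ is incomparable with \HornD, and \CoreB\ with \CoreD.
\item In both hierarchies, each of \Horn, \HornB, \HornD\ is incomparable with each of \Krom, \KromB, \KromD.
\item $\frag{core,\clubsuit}\prec\Lg$ for each $\Lg\in\{\Krom,\KromB,\KromD\}$.
\end{enumerate}
\end{corollary}

The same models cover the other frame classes considered in~\cite{BMS18}.

\begin{proposition}
Theorem~\ref{th:main} also holds over transitive frames, over reflexive frames, and over preorders.
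\end{proposition}

\begin{proof}
Theorem~\ref{th:rename} never changes the frame, and fans are transitive, so the first case is already proved. For the other two, make the root of each fan its own successor under every $R_\alpha$. The relations are then preorders. A clausal formula $\varphi$ now holds if and only if all leaf labels satisfy $\varphi^\flat$ and every clause, stripped of its prefix, holds at the root. At the root, $\Box_\alpha\lambda$ holds if and only if $\lambda$ holds there and at every leaf, and $\Diamond_\alpha\lambda$ holds if and only if $\lambda$ holds there or at some leaf. These two conditions on the leaves depend only on $\bigcap S$ and on $\bigcup S$, respectively. By induction on positive literals, Lemma~\ref{lem:fan} remains true. With the root labels chosen in the four separations, the initial fans still satisfy the witnesses and the final fans still falsify them.
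\end{proof}

A variant in which every clause is asserted at all worlds is also mentioned in~\cite{BMS16}. Our proofs apply with each prefix replaced by the universal modality. In Lemma~\ref{lem:fan}, every clause must then hold both at the leaves and at the root, and the two paragraphs of its proof check these in turn. The witnesses become $p\vee q$, $p\wedge q\to r$, $q\to\Diamond p$ and $q\to\Box p$, asserted everywhere, and in Theorem~\ref{th:box} the root is labelled $\{q\}$.

\section{Conclusions}

Each of the four restrictions is detected by one clause that obeys the other three, and by one change to the leaves of a fan. As a result, the weak hierarchy is exactly the syntactic order, and the strong hierarchy is obtained from it by identifying \Krom, \KromB\ and \KromD\ (Fig.~\ref{fig:order}). This reproves the hierarchies of~\cite{BMS16} and completes the strong one, as asked for there. The separations use frames that branch and are not symmetric, so we make no claim about linear time or $\mathbf{S5}$.

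\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=latex,yscale=1.25]
\node (B) at (0,3) {\Bool};
\node (K) at (-4,2.1) {\Krom};
\node (H) at (4,2.1) {\Horn};
\node (KB) at (-5.4,1) {\KromB};
\node (KD) at (-2.7,1) {\KromD};
\node (C) at (0,1) {\Core};
\node (HB) at (2.7,1) {\HornB};
\node (HD) at (5.4,1) {\HornD};
\node (CB) at (-1.6,-0.5) {\CoreB};
\node (CD) at (1.6,-0.5) {\CoreD};
\foreach \x/\y in {B/K,B/H,K/C,H/C,H/HB,H/HD,C/CB,C/CD,KB/CB,KD/CD,HB/CB,HD/CD}
  \draw[->] (\x) -- (\y);
\draw[->,dashed] (K) -- (KB);
\draw[->,dashed] (K) -- (KD);
\end{tikzpicture}
\caption{Arrows point to the smaller language. Solid arrows are strict in both hierarchies. Dashed arrows are strict in the weak hierarchy and are equivalences in the strong one.}
\label{fig:order}
\end{figure}

\begin{thebibliography}{99}

\bibitem{AKRZ13}
A.~Artale, R.~Kontchakov, V.~Ryzhikov \& M.~Zakharyaschev (2013): \emph{The Complexity of Clausal Fragments of LTL}. In: Proc.\ of LPAR 2013, LNCS 8312, pp.~35--52.

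\bibitem{BCGM26}
N.~Bezhanishvili, B.~ten Cate, A.~Ganguly \& A.~Meier (2026): \emph{Modal Fragments}. arXiv:2603.05055.

\bibitem{BMS16}
D.~Bresolin, E.~Mu\~noz-Velasco \& G.~Sciavicco (2016): \emph{On the Expressive Power of Sub-Propositional Fragments of Modal Logic}. In: Proc.\ of GandALF 2016, EPTCS. arXiv:1609.04091.

\bibitem{BMS18}
D.~Bresolin, E.~Mu\~noz-Velasco \& G.~Sciavicco (2018): \emph{On Sub-Propositional Fragments of Modal Logic}. Logical Methods in Computer Science 14(2:16), pp.~1--35. arXiv:1611.08800.

\bibitem{CL94}
C.C.~Chen \& I.P.~Lin (1994): \emph{The Computational Complexity of the Satisfiability of Modal Horn Clauses for Modal Propositional Logics}. Theoretical Computer Science 129(1), pp.~95--121.

\bibitem{FP87}
L.~Fari\~nas del Cerro \& M.~Penttonen (1987): \emph{A Note on the Complexity of the Satisfiability of Modal Horn Clauses}. Journal of Logic Programming 4(1), pp.~1--10.

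\bibitem{Horn51}
A.~Horn (1951): \emph{On Sentences Which Are True of Direct Unions of Algebras}. Journal of Symbolic Logic 16(1), pp.~14--21.

\bibitem{JCG97}
P.~Jeavons, D.~Cohen \& M.~Gyssens (1997): \emph{Closure Properties of Constraints}. Journal of the ACM 44(4), pp.~527--548.

\bibitem{McK43}
J.C.C.~McKinsey (1943): \emph{The Decision Problem for Some Classes of Sentences Without Quantifiers}. Journal of Symbolic Logic 8, pp.~61--76.

\bibitem{Ngu00}
L.A.~Nguyen (2000): \emph{Constructing the Least Models for Positive Modal Logic Programs}. Fundamenta Informaticae 42(1), pp.~29--60.

\bibitem{PG86}
D.A.~Plaisted \& S.~Greenbaum (1986): \emph{A Structure-Preserving Clause Form Translation}. Journal of Symbolic Computation 2(3), pp.~293--304.

\bibitem{Sch78}
T.J.~Schaefer (1978): \emph{The Complexity of Satisfiability Problems}. In: Proc.\ of STOC 1978, pp.~216--226.

\end{thebibliography}

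\end{document}
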